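# Exact Bounds for DP-SGD against Inference of Many-Valued Secrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Cherubin et al. measure the exposure of a sensitive attribute under DP-SGD by recording, at each step, the diameter of the set of gradients that its possible values would produce. They convert these diameters into a guarantee about two values. We ask what the diameters imply for guessing one of $M$ values under a given prior.

We prove that the worst case is a fixed regular simplex of gradients, even if gradients may react to earlier iterates. For full-batch training, this gives the exact worst-case success probability as a one-dimensional integral. With subsampling, we obtain the exact worst case when a modified diameter is bounded in advance, and an asymptotically exact one when the diameters are data-dependent. No pairwise guarantee for the whole run implies our bounds: for large $M$, they allow twice as many steps at the same risk. They also improve asymptotically on the reconstruction bound for unmodified DP-SGD at small noise multipliers.

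## 1 Introduction

Sensitive attributes such as age, diagnosis or postcode take many values. Anyone who trains a model on them needs to know how often an attacker could name the right one. Cherubin et al. [1] proposed a direct way to assess this for DP-SGD [2]. At step $t$, they compute a record's gradient under every value of the attribute and keep the diameter $R_t$ of this set. They then bound the Bayes security [3] of training in terms of $\|R\|=(\sum_tR_t^2)^{1/2}$.

We ask: *given these diameters, what is the largest probability with which the attribute can be guessed?* There are two obstacles.

**Two-point analyses.** Bayes security and differential privacy both compare two secrets at a time. They imply bounds for $M$ secrets [3, 5, 6], but discard the way the $M$ output distributions fit together. In the example of Section 6, a true worst case of 19% is reported as 69% by Bayes security and as 42% by $f$-DP.

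**Adaptive gradients.** Gradients depend on the weights, which depend on earlier noise. DP-SGD is therefore a channel with feedback, and later steps can concentrate on the values that are still plausible. Under a constraint on signal norms, feedback is known to beat every fixed signal set when $M\ge3$ and the energy is large [18].

**Our approach.** We track the attacker's whole posterior and compare each step with a Gaussian channel whose means form a regular simplex. Our contributions are as follows.

- We determine the exact worst case of full-batch training for every $M$, prior and number of steps (Theorem 3). Under a diameter constraint, feedback gives the attacker nothing.
- We give an exact counterpart for every sampling rate (Theorem 4), and show that the simplex is also the limiting worst case for arbitrary small steps (Theorem 5).
- We bracket the limiting risk of identifying one of $M$ candidate records under unmodified DP-SGD. The two ends differ by a factor of at most $\sqrt{1+e^{-1/\sigma^2}}$ in the sampling rate (Corollary 7).
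- We exhibit a channel with the same pairwise guarantee as the simplex whose secret is guessed with probability tending to one, in a regime where Theorem 3 gives probability tending to zero (Proposition 9).

All results are worst-case over gradients. Theorem 5 has an unspecified absolute constant, so it identifies limits and does not give a numerical certificate. Theorems 3 and 4 have no error term.

## 2 Background and Preliminaries

### 2.1 DP-SGD

In each of $T$ steps, DP-SGD samples every record independently with probability $p$ and clips the sampled gradients to norm $C$. It adds $\mathcal N(0,\sigma^2C^2I)$ noise to their sum and uses the result to update the weights. We write $\bar g_t(z)$ for the clipped gradient of record $z$ at step $t$, and put $c=1/\sigma$.

### 2.2 Threat Models

We use the two games of [1]. A secret $S\in[M]=\{1,\dots,M\}$, with $M\ge2$, is drawn from a prior $\pi$ of full support, and a record $z_S$ is added to a known dataset. The attacker sees all iterates and outputs a guess $\hat S$.

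**Membership inference (MIA).** The records $z_1,\dots,z_M$ are arbitrary candidates.

**Attribute inference (AI).** The records agree except in the sensitive attribute.

In both games we also give the attacker the initial weights and the sampling decisions for the known records, and we condition on these. After subtracting the known gradients and rescaling, the attacker observes

$$Y_t=B_t\,v_{t,S}+\mathcal N(0,I),\qquad v_{t,s}=\frac{\bar g_t(z_s)}{\sigma C},\qquad B_t\sim\mathrm{Bernoulli}(p).$$

Each $v_{t,s}$ is a function of $Y_{<t}$ with norm at most $c$. We call any process of this form a *gradient channel*. Constant vectors $v_s$ are realized by a linear loss that vanishes on the known records.

In units of $\sigma C$, the two sensitivities used in [1] are

$$R_t=\max_{i,j}\|v_{t,i}-v_{t,j}\|,\qquad \Delta=\max_{i,j}\Big(\sum_t\|v_{t,i}-v_{t,j}\|^2\Big)^{1/2}\le\|R\|.$$

### 2.3 The Success Probability

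Let $V=\Pr[\hat S=S]$ and $\kappa=\max_s\pi_s$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Two distributions are *$d$-GDP* if they are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(d,1)$ [4].

Suppose that $p=1$ and that $\Delta\le d$ on every trajectory. Then every pair of secrets is $d$-GDP [8, 9]. Bayes security [1, 3] and $f$-DP [5, 6] respectively give

$$V\le1-2(1-\kappa)\,\Phi(-d/2),\qquad V\le\Phi\big(\Phi^{-1}(\kappa)+d\big).\tag{1}$$

Our bounds use instead the function

$$\Sigma_\pi(d)=\mathbb E\max_s\pi_s\exp\Big(\frac{d}{\sqrt2}Z_s-\frac{d^2}4\Big),\qquad Z\sim\mathcal N(0,I_M).$$

This is the optimal success probability given one sample of $\mathcal N(de_S/\sqrt2,I_M)$, whose possible means form a regular simplex of side $d$. Conditioning on $S$ and on the $S$-th noise coordinate gives

$$\Sigma_\pi(d)=\int\phi(z)\sum_s\pi_s\prod_{j\ne s}\Phi\Big(z+\frac d{\sqrt2}+\frac{\sqrt2}{d}\log\frac{\pi_s}{\pi_j}\Big)\,dz.\tag{2}$$

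For a uniform prior, this is $\int\phi(z)\,\Phi(z+d/\sqrt2)^{M-1}dz$.

## 3 Proof Strategy and Main Result

We work with general *sequential channels*. Given the history and the secret $s$, the output $Y_t$ has a law $P_{t,s}$ with positive density $\ell_{t,s}$ relative to a reference law $Q_t$. The reference may depend on the history but not on $s$. For a gradient channel we take $Q_t=\mathcal N(0,I)$, so that

$$\ell_{t,s}=1-p+p\,L(v_{t,s}),\qquad L(v)=e^{\langle v,Y_t\rangle-\|v\|^2/2}.$$

Products and exponentials of vectors are coordinatewise. Let $Q$ be the reference law of the whole trajectory, and let $X_t=\pi\,\ell_1\cdots\ell_t$ be the unnormalized posterior. For every event $E$ determined by the trajectory,

$$\Pr[\hat S=S,\ E]=\mathbb E_Q\big[\mathbf 1_EX_{T,\hat S}\big]\le\mathbb E_Q\big[\mathbf 1_E\max_sX_{T,s}\big],\tag{3}$$

with equality for the Bayes attacker.

**Looking ahead.** We bound the right-hand side of (3) in three stages. Appendix A contains all proofs.

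1. A one-step comparison that holds for every prior survives adaptive composition.
2. A Gaussian step satisfies such a comparison with the simplex of the same diameter.
3. A subsampled step can be compared exactly with a subsampled simplex, or approximately with a Gaussian one.

### 3.1 One Step Is Enough ...

Call $U:[0,\infty)^M\to[0,\infty)$ a *score* if it is convex, Lipschitz and homogeneous of degree one. Define

$$U_\tau(x)=\mathbb E\,U\big(xe^{\sqrt\tau Z-\tau/2}\big).$$

Then $(U_\tau)_{\tau'}=U_{\tau+\tau'}$, and $U_\tau\ge U$ by Jensen's inequality. For $U=\max$ we have $U_{d^2/2}(\pi)=\Sigma_\pi(d)$.

**Lemma 1.** *Let $U$ be a score. Let $\delta_t,\zeta_t\ge0$ be functions of $Y_{<t}$, with $\sum_t\zeta_t\le\zeta$ on every trajectory. Suppose that $\mathbb E_{Q_t}U(x\ell_t)\le e^{\zeta_t}U_{\delta_t}(x)$ for every history and every positive $x$. Then, for all $\tau\ge0$,*

$$\mathbb E_Q\Big[U(X_T)\,\mathbf 1\Big\{\sum_t\delta_t\le\tau\Big\}\Big]\le e^\zeta\,U_\tau(\pi).$$

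### 3.2 ... and the Worst Step Is a Simplex

A score is *submodular* if $U(x\vee y)+U(x\wedge y)\le U(x)+U(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The score $\max_sx_s$ is submodular.

**Lemma 2.** *Let $U$ be a submodular score, and let $v_1,\dots,v_M$ have diameter at most $r$. Put $\ell_s=L(v_s)$, with $Y_t\sim\mathcal N(0,I)$. Then $\mathbb E\,U(x\ell)\le U_{r^2/2}(x)$ for every positive $x$.*

Whatever the current posterior is, lengthening any one pairwise distance helps the attacker. The simplex maximizes all these distances at once, so there is nothing to gain by adapting to the posterior.

### 3.3 Worst-Case Success against DP-SGD

**Theorem 3 (full batch).** *Let $p=1$. For every gradient channel, prior, attacker and $d>0$,*

$$\Pr\big[\hat S=S,\ \|R\|\le d\big]\le\Sigma_\pi(d).$$

*Equality holds for the Bayes attacker and a linear loss whose gradients form a regular simplex of side $d/\sqrt T$. This simplex fits in the clipping ball whenever $d^2/T\le2c^2M/(M-1)$.*

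The diameters may be chosen adaptively. If $\|R\|\le d$ always holds, the left-hand side is $V$. Proposition 10, applied to the simplex, gives the closed-form relaxation

$$\Sigma_\pi(d)\le\Phi\Big(\Phi^{-1}(\kappa)+d\sqrt{\tfrac{M-1}{2M}}\Big).\tag{4}$$

**Subsampling, exactly.** When $p<1$, the norms of the gradients matter as well as their differences. We account for this by lifting each gradient to the sphere of radius $c$:

$$\hat v=\big(v,\sqrt{c^2-\|v\|^2}\big).$$

Let $\hat R_t$ be the diameter of the lifted gradients. It equals $R_t$ whenever the $M$ gradients have the same norm, for example when all of them are clipped.

**Theorem 4 (any sampling rate).** *Fix $r_1,\dots,r_T\ge0$ with $r_t^2\le2c^2M/(M-1)$. Let $G_1,\dots,G_T$ be independent centered Gaussian vectors in $\mathbb R^M$, where $G_t$ has variances $c^2$ and covariances $c^2-r_t^2/2$. For every $p$, gradient channel, prior and attacker,*

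$$\Pr\big[\hat S=S,\ \hat R_t\le r_t\text{ for all }t\big]\le\mathbb E\max_s\pi_s\prod_{t=1}^T\big(1-p+pe^{G_{t,s}-c^2/2}\big).$$

*Equality holds for the Bayes attacker when the gradients at step $t$ form a fixed regular simplex of side $r_t$ on the sphere of radius $c$.*

**Subsampling with data-dependent diameters.** The next result holds for every sequential channel. Define

$$D_t^2=\max_{i,j}\mathbb E_{Q_t}(\ell_{t,i}-\ell_{t,j})^2,\qquad\gamma_t=\mathbb E_{Q_t}\max_s|\ell_{t,s}-1|^3.$$

**Theorem 5 (small steps).** *Suppose that $\sum_t\gamma_t\le\Gamma$ on every trajectory, and that $\omega=\Gamma^{1/3}(\log M)^{7/6}$ lies in $(0,1/4]$. Then, for an absolute constant $K$,*

$$\Pr\big[\hat S=S,\ \|D\|\le d\big]\le e^{K\omega}\,\Sigma_\pi(d).$$

*If the steps do not depend on the history and every pair $i\ne j$ attains the maximum defining each $D_t$, the Bayes attacker achieves $V\ge e^{-K\omega}\Sigma_\pi(\|D\|)$.*

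The error is multiplicative, which matters because $V$ can be as small as $1/M$.

**Corollary 6.** *For a gradient channel,*

$$D_t^2=p^2\max_{i,j}\Big(e^{\|v_{t,i}\|^2}+e^{\|v_{t,j}\|^2}-2e^{\langle v_{t,i},v_{t,j}\rangle}\Big)\le p^2(1+c^2)e^{c^2}R_t^2,$$

*and in Theorem 5 one may take $\omega=pT^{1/3}(\log M)^{7/6}\exp\big(c^2+c\sqrt{2\log 2M}\big)$, provided this is at most $1/4$.*

For fixed $\sigma$, $M$ and $p\sqrt T$, we get $\omega=O(T^{-1/6})$. When all gradients are clipped, $D_t^2=2p^2e^{c^2}(1-e^{-R_t^2/2})$, which is about $p^2e^{c^2}R_t^2$ for small $R_t$. The Gaussian approximation in [1] corresponds to $p^2R_t^2$. The extra factor arises because the part of the gradient shared by all values helps the attacker detect when the record was sampled.

**Related work.** Lemma 2 is a Gaussian comparison of the kind due to Slepian [12] and Kahane [13], proved by the usual interpolation (see also [14]). The dependence of decoding probability on signal correlations goes back at least to Balakrishnan [20]. Lemma 1 combines the exchange argument for dominating pairs [4, 10] with the supermartingale argument for privacy filters [11]. For $M=2$, Theorem 3 is fully adaptive GDP composition [8, 9].

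Theorem 5 uses Lindeberg replacement with a smoothed maximum; such smoothing appears in [14, 15]. Gaussian limits of nonadaptive experiments are classical [21], and Tran et al. [16] prove a fully adaptive central limit theorem for two hypotheses. The weak simplex problem [19] is a different question: it constrains norms, assumes a uniform prior and excludes feedback.

## 4 Membership Inference

Clipping alone bounds $D_t$, so Theorem 5 applies to unmodified DP-SGD.

**Corollary 7.** *Fix $M$, $\pi$ and $\sigma$, and let $T\to\infty$ with $p\sqrt T\to q>0$. The worst-case success probability $V_T^*$ in the MIA game satisfies*

$$\Sigma_\pi(d_-)\le\liminf V_T^*\le\limsup V_T^*\le\Sigma_\pi(d_+),$$

*where $d_-^2=2q^2\big(e^{c^2}-e^{-c^2/(M-1)}\big)$ and $d_+^2=2q^2\big(e^{c^2}-e^{-c^2}\big)$.*

### 4.1 Comparison with the Reconstruction Bound

Put $\mu=q\sqrt{e^{c^2}-1}$. In this limit, the trade-off function of DP-SGD for adding a record converges to that of $\mu$-GDP [17]. The bound of Hayes et al. [5] therefore tends to $\Phi(\Phi^{-1}(\kappa)+\mu)$. In the same units,

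$$\sqrt2\,\mu\le d_-\le d_+=\sqrt2\,\mu\sqrt{1+e^{-c^2}}.$$

By (4), our upper bound is strictly smaller than theirs whenever $e^{1/\sigma^2}>M-1$. For large $\sigma$, theirs can be the smaller one.

### 4.2 A Limit Theorem for $M$ Secrets

The simplex also governs mechanisms that do not use Gaussian noise.

**Corollary 8.** *Fix $M$, $\pi$ and $d$. Consider all sequential channels with $T$ steps in which each step, given the history, is $(d/\sqrt T)$-GDP for every pair of secrets. Their worst-case success probability tends to $\Sigma_\pi(d)$ as $T\to\infty$.*

These channels compose to $d$-GDP. The next section shows that they can be much safer than a general $d$-GDP mechanism.

## 5 Attribute Inference

### 5.1 Limits of Any Two-Point Analysis

In [1], $\|R\|$ serves as a computable upper bound on $\Delta$. The two differ only in the order of a maximum and a sum, and they agree when $M=2$. For large $M$, a bound on $\|R\|$ is a substantially stronger guarantee.

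**Proposition 9.** *Fix $\eta\in(0,1)$ and $p=1$. Let the prior be uniform and let $M\to\infty$.*

1. *If $\|R\|\le(1-\eta)\,2\sqrt{\log M}$ on every trajectory, then $V\to0$.*
2. *There are gradient channels with $\Delta\le(1+\eta)\sqrt{2\log M}$ on every trajectory for which $V\to1$.*

Take $\eta$ small and $d$ between the two thresholds. The simplex and the channel in part 2 are both $d$-GDP for every pair of secrets, yet their success probabilities tend to zero and one. So a bound based only on the pairwise guarantee of the whole run becomes vacuous at $d^2\approx2\log M$, while Theorem 3 holds out until $d^2\approx4\log M$. This is twice as many steps, or a factor $\sqrt2$ in noise.

### 5.2 Other Attacker Goals

**Properties of the attribute.** The attacker may want a property that several records share, such as an age bracket. Draw one representative record for each property value from its conditional prior, independently of the true value, and reveal the representatives. This can only help the attacker and reduces the game to that of Section 2.2. Our upper bounds therefore hold with $\pi$ equal to the law of the property and with diameters taken over all candidate records. In particular, they do not need the bijection assumed in [1].

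**Lists and approximate guesses.** Let $\mathcal F$ be a nonempty family of subsets of $[M]$, closed under taking subsets. The attacker outputs $\hat F\in\mathcal F$ and wins if $S\in\hat F$. Put $\kappa_{\mathcal F}=\max_{F\in\mathcal F}\pi(F)$.

**Proposition 10.** *For $p=1$ and every $\mathcal F$,*

$$\Pr\big[S\in\hat F,\ \|R\|\le d\big]\le\Phi\Big(\Phi^{-1}(\kappa_{\mathcal F})+d\sqrt{\tfrac{M-1}{2M}}\Big).$$

Thus the factor $\sqrt2$ over (1) is available for every goal. We can also say exactly which goals have the simplex as their worst case.

**Proposition 11.** *Let $p=1$, with no restriction on gradient norms. The simplex maximizes $\Pr[S\in\hat F]$ subject to $\|R\|\le d$, for all $\pi$ and $d$, if and only if $\mathcal F$ is the family of independent sets of a matroid.*

Lists of at most $k$ guesses form a matroid. Windows of consecutive ages in general do not.

### 5.3 Computing the Bounds

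The quantities $R_t$, $\hat R_t$ and $D_t$ all depend only on the Gram matrix of the $M$ gradients. Our bounds use the target's diameter at every step, whereas [1] evaluates only the records in the batch. For $p=1$ their statistic is at least ours, so Theorem 3 applies to it directly. For $p<1$ we make no claim about the batch-only statistic.

The condition in Theorem 4 can be enforced using sampled records alone. Multiply a record's $M$ candidate gradients by the largest common factor in $[0,1]$ for which $\hat R_t\le r_t$. This factor does not depend on the true attribute. The resulting bound is the success probability of an explicit game, which can be simulated in $O(TM)$ time per sample.

**Related work.** Guo et al. [7] bound many-valued attribute inference through Fano's inequality, and Kulynych et al. [6] do so through $f$-DP. Neither determines the worst case under a diameter constraint. Proposition 10 applies the reference-distribution argument of [5, 6], with the reference placed at the center given by Jung's theorem [22].

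## 6 Numerical Evaluation

**Attribute inference.** We use the 74 ages from 17 to 90 considered in [1], with a uniform prior and $p=1$. The last column is obtained from (2) by quadrature.

| $d$ | Bayes security (1) | $f$-DP (1) | Closed form (4) | Exact (Theorem 3) |
|---|---|---|---|---|
| 1 | 0.391 | 0.113 | 0.066 | 0.060 |
| 2 | 0.687 | 0.416 | 0.210 | 0.186 |
| 3 | 0.868 | 0.785 | 0.459 | 0.404 |

To certify a success probability of 0.186, the $f$-DP bound needs about 1.5 times as much noise as Theorem 3.

**Membership inference.** Take ten equally likely candidates, $\sigma=0.5$ and $\mu=1$. The bound of [5] tends to 0.389. Corollary 7 places the worst case, in the limit, between 0.341 and 0.344.

## 7 Conclusion

Per-step gradient diameters carry more information than a two-point analysis extracts from them. They determine the worst-case risk for a many-valued secret, and a fixed regular simplex attains it. We have not closed the gap in Corollary 7, found the exact worst case for general non-matroid goals, or obtained an exact finite-$T$ bound for data-dependent diameters under subsampling. For the last problem, the natural privacy filter already fails with two secrets [16].

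## A Proofs

### Proof of Lemma 1

Fix $\tau'\ge0$. Apply the hypothesis at the point $xe^{\sqrt{\tau'}Z-\tau'/2}$ and average over $Z$. This gives

$$\mathbb E_{Q_t}U_{\tau'}(x\ell_t)\le e^{\zeta_t}U_{\tau'+\delta_t}(x).$$

Let $\tau_t=\tau-\delta_1-\dots-\delta_t$, which is determined by $Y_{<t}$. Define $W_t=e^{-\zeta_1-\dots-\zeta_t}U_{\tau_t}(X_t)$ if $\tau_t\ge0$, and $W_t=0$ otherwise. Taking $\tau'=\tau_t$ and $x=X_{t-1}$ shows that $W$ is a supermartingale under $Q$. Finally, $W_0=U_\tau(\pi)$ and $W_T\ge e^{-\zeta}U(X_T)\mathbf 1\{\tau_T\ge0\}$. ∎

### Proof of Lemma 2

First let $U$ be any score, and fix $\nu>0$. The map $y\mapsto U_\nu(e^y)$ is a Gaussian convolution. It is therefore smooth, and each of its derivatives is $O(\sum_se^{y_s})$, which justifies the differentiations below. Put $H_{ij}(x)=x_ix_j\,\partial_{ij}U_\nu(x)$. Homogeneity gives $\sum_jH_{ij}=0$ for every $i$.

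For a covariance matrix $A$, let $X^A_s=x_se^{G_s-A_{ss}/2}$ with $G\sim\mathcal N(0,A)$, and let $\rho_{ij}(A)=A_{ii}+A_{jj}-2A_{ij}$. Along $A_\theta=(1-\theta)A+\theta A'$, Gaussian integration by parts gives

$$\frac{d}{d\theta}\mathbb E\,U_\nu(X^{A_\theta})=\frac12\sum_{i,j}(A'-A)_{ij}\,\mathbb EH_{ij}(X^{A_\theta})=-\frac12\sum_{i<j}\big(\rho_{ij}(A')-\rho_{ij}(A)\big)\,\mathbb EH_{ij}(X^{A_\theta}).\tag{5}$$

In the first equality, the drift $-A_{ss}/2$ cancels the first-derivative terms. The second uses the zero row sums of $H$.

Now suppose that $U$ is submodular. Coordinatewise rescaling and averaging preserve this property, so $H_{ij}\le0$ for $i\ne j$. Let $A$ be the Gram matrix of the $v_s$, and let $A'=(r^2/2)I$. Then $\rho_{ij}(A)\le r^2=\rho_{ij}(A')$, so (5) is nonnegative. Hence $\mathbb E\,U_\nu(x\ell)\le U_{\nu+r^2/2}(x)$. Since $U$ is Lipschitz, we may let $\nu\to0$. ∎

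### Proof of Theorem 3

By Lemma 2, the hypothesis of Lemma 1 holds with $U=\max$, $\delta_t=R_t^2/2$ and $\zeta_t=0$. Take $\tau=d^2/2$ and use (3).

For the linear loss, $T^{-1/2}\sum_tY_t$ has identity covariance, and its possible means form a regular simplex of side $d$. The Bayes attacker therefore achieves $\Sigma_\pi(d)$. A regular simplex of side $r$ with $M$ vertices has squared circumradius $r^2(M-1)/(2M)$, which gives the last claim. ∎

### Proof of Theorem 4

We use Slepian's inequality [12]. If $G$ and $G'$ are centered Gaussian vectors with equal variances and $\mathbb EG_iG_j\ge\mathbb EG'_iG'_j$ for all $i,j$, then $\Pr[G\le a]\ge\Pr[G'\le a]$ for every vector $a$.

Write $\ell^*_{t,s}=1-p+pe^{G_{t,s}-c^2/2}$, and fix a history with $\hat R_t\le r_t$. Append an independent standard normal coordinate to $Y_t\sim Q_t$ to obtain $\hat Y$. Put $\hat G_s=\langle\hat v_{t,s},\hat Y\rangle$ and $\hat\ell_s=1-p+pe^{\hat G_s-c^2/2}$. Then $\mathbb E[\hat\ell\mid Y_t]=\ell_t$. The vector $\hat G$ has variances $c^2$ and covariances at least $c^2-r_t^2/2$.

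For positive $x$ and $u$, the event $\{\max_sx_s\hat\ell_s\le u\}$ has the form $\{\hat G\le a\}$, where entries of $a$ may be $-\infty$. Jensen's inequality, followed by Slepian's inequality integrated over $u$, gives

$$\mathbb E\max_sx_s\ell_{t,s}\le\mathbb E\max_sx_s\hat\ell_s\le\mathbb E\max_sx_s\ell^*_{t,s}.$$

Let $J_t(x)=\mathbb E\max_sx_s\prod_{k>t}\ell^*_{k,s}$. Applying the last display at $x\prod_{k>t}\ell^*_k$ and averaging gives $\mathbb E_{Q_t}J_t(x\ell_t)\le J_{t-1}(x)$. Thus $J_t(X_t)\mathbf 1\{\hat R_k\le r_k\text{ for all }k\le t\}$ is a supermartingale under $Q$. The bound follows from (3).

The restriction on $r_t$ says exactly that the covariance matrix of $G_t$ is positive semidefinite. Choose fixed gradients with this Gram matrix. Then $(\ell_t)_t$ has the law of $(\ell_t^*)_t$ under $Q$, and equality holds. ∎

### Proof of Theorem 5

Below, $K$ denotes absolute constants that may change from line to line. Put $\alpha=(\log M)/\omega\ge2$, and use the score $N(x)=\|x\|_\alpha$. Then

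$$\max_sx_s\le N(x)\le e^\omega\max_sx_s.\tag{6}$$

*A Taylor bound.* For positive $x$, let $u_s=x_s^\alpha/N(x)^\alpha$, a probability vector. We claim that, for $h\in(-1,\infty)^M$ and $m=\|h\|_\infty$,

$$\Big|\frac{N(x(1+h))}{N(x)}-1-\langle u,h\rangle-\frac{\alpha-1}2\sum_{i<j}u_iu_j(h_i-h_j)^2\Big|\le48\alpha^2m^3.\tag{7}$$

The left-hand side is the second-order Taylor remainder, at $\theta=1$, of

$$f(\theta)=\Big(\sum_su_s(1+\theta h_s)^\alpha\Big)^{1/\alpha}.$$

The binomial series gives $|(1+w)^a-1|\le(1-|w|)^{-a}-1$ for $a>0$ and complex $|w|<1$. For complex $|\theta|\le1/(2\alpha m)$, the inner sum is therefore within $(1-1/(2\alpha))^{-\alpha}-1\le7/9$ of $1$. So $f$ is analytic on this disc, and $|f-1|\le(9/2)^{1/\alpha}-1\le3/\alpha$ there. By Cauchy's estimate, the $k$-th Taylor coefficient of $f$ has modulus at most $(3/\alpha)(2\alpha m)^k$ for $k\ge1$.

If $\alpha m\le1/4$, summing over $k\ge3$ proves (7). If $\alpha m>1/4$, we use $|f(1)-1|\le m$, which bounds the remainder by $2m+\alpha m^2/2\le34\alpha^2m^3$.

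*One step.* Fix a history. Put $\delta=D_t^2/2$ and $\ell'=e^{\sqrt\delta Z-\delta/2}$. Since $D_t\le2\gamma_t^{1/3}$, we have $\delta\le2\gamma_t^{2/3}$. The assumption $\omega\le1/4$ then gives $\delta\le1$ and $\delta\log M\le1$.

The variable $\|Z\|_\infty/\sqrt{\log M}$ is sub-Gaussian with an absolute constant. Together with $|e^y-1|\le|y|e^{|y|}$, this yields

$$\mathbb E\|\ell'-1\|_\infty^3\le K(\delta\log M)^{3/2}\le K\gamma_t(\log M)^{3/2}.$$

Also, for $i\ne j$,

$$D_t^2\le\mathbb E(\ell'_i-\ell'_j)^2=2(e^\delta-1)\le D_t^2+2\delta^2\le D_t^2+K\gamma_t.$$

Apply (7) with $h=\ell_t-1$ and with $h=\ell'-1$, and take expectations. Both linear terms vanish, and the quadratic term for $\ell_t$ is at most the one for $\ell'$. With $\zeta_t=K\alpha^2(\log M)^{3/2}\gamma_t$, we obtain

$$\mathbb E_{Q_t}N(x\ell_t)\le N_\delta(x)+\zeta_tN(x)\le e^{\zeta_t}N_\delta(x).$$

*Composition.* Our choice of $\alpha$ gives $\sum_t\zeta_t\le K\omega$. Lemma 1, together with (3) and (6), proves the upper bound.

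If every pair attains $D_t$, the two quadratic terms differ by at most $K\alpha\gamma_t$. Since $\mathbb E\,N(x\ell_t)\ge N(x)$ by Jensen's inequality, the same computation gives $N_\delta(x)\le e^{\zeta_t}\mathbb E\,N(x\ell_t)$ for all positive $x$. If the steps do not depend on the history, the $\ell_t$ are independent under $Q$. Replacing them one at a time gives

$$\mathbb E_QN(X_T)\ge e^{-K\omega}N_{\|D\|^2/2}(\pi).$$

The lower bound follows from (6) and the equality case of (3). ∎

### Proof of Corollary 6

The formula for $D_t$ follows from $\mathbb E\,L(v)L(v')=e^{\langle v,v'\rangle}$. The derivative of $v\mapsto L(v)\in L^2(Q_t)$ in direction $h$ is $\langle h,Y_t-v\rangle L(v)$. On the ball $\|v\|\le c$, its squared norm is

$$e^{\|v\|^2}\big(\|h\|^2+\langle v,h\rangle^2\big)\le(1+c^2)e^{c^2}\|h\|^2.$$

Integrating along the segment from $v_{t,i}$ to $v_{t,j}$ gives the bound in terms of $R_t$.

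Next, $|L-1|\le\max(1,L)$ and $\mathbb E\,L(v)^k\le e^{k(k-1)c^2/2}$ for $k\ge3$. Bounding the third moment of the maximum through its $k$-th moment gives

$$\gamma_t^{1/3}\le p\,(2M)^{1/k}e^{(k-1)c^2/2}.$$

Take $k=3+\sqrt{2\log2M}/c$, cube, and sum over $t$. ∎

### Proof of Corollary 7

By Corollary 6, $\omega\to0$ uniformly over gradient channels, and $D_t^2\le2p^2(e^{c^2}-e^{-c^2})$. Theorem 5 and the continuity of $\Sigma_\pi$ give the upper bound.

For the lower bound, use a linear loss whose gradients have norm $c$ and pairwise inner products $-c^2/(M-1)$. Every pair then attains $D_t^2=2p^2(e^{c^2}-e^{-c^2/(M-1)})$, so the second part of Theorem 5 applies. ∎

### Proof of Corollary 8

Put $\eta=d/\sqrt T$. Fix a step and a history, and drop the index $t$. GDP implies mutual absolute continuity, so we may take $P_1$ as the reference. By Blackwell's theorem, an $\eta$-GDP pair is a postprocessing of $(\mathcal N(0,1),\mathcal N(\eta,1))$ [4]. Hence $h=dP_i/dP_j-1$ satisfies

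$$\mathbb E_{P_j}|h|^k\le\mathbb E\big|e^{\eta Z_1-\eta^2/2}-1\big|^k=O(\eta^k),\qquad k=2,3,4.$$

For $k=2$ the middle term is $e^{\eta^2}-1$. Taking $j=1$ and $k=3$ gives $\gamma=O(M\eta^3)$, so $\omega\to0$.

We also have $\mathbb E_{P_j}(\ell_j-1)^2=\mathbb E_{P_1}(\ell_j-1)^2+\mathbb E_{P_1}(\ell_j-1)^3=O(\eta^2)$. By Cauchy–Schwarz,

$$\mathbb E_{P_1}(\ell_i-\ell_j)^2=\mathbb E_{P_j}h^2+\mathbb E_{P_j}\big[h^2(\ell_j-1)\big]\le\eta^2+O(\eta^3).$$

Thus $\|D\|\le d+o(1)$ uniformly, and Theorem 5 gives the upper bound. The simplex of Theorem 3 gives the lower bound. ∎

### Proof of Proposition 9

Part 1 follows from Theorem 3, inequality (4) and $\Phi^{-1}(1/M)\sim-\sqrt{2\log M}$.

For part 2, fix $T$ and $\xi>0$ with $(1+\xi)^2(1+1/T)<(1+\eta)^2$. Put $k=\lceil M^{1/T}\rceil$ and $r=(1+\xi)\sqrt{2\log k}$, and identify the secrets with distinct strings in $[k]^T$. Let $\hat s_t$ be the index of the largest coordinate of $Y_t\in\mathbb R^k$. Define the history-dependent gradients

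$$v_{t,s}=r\,e_{s_t}\ \text{ if }s_{<t}=\hat s_{<t},\qquad v_{t,s}=0\ \text{ otherwise.}$$

If the earlier digits were decoded correctly, digit $t$ is decoded correctly with probability $\Pr[r+Z_1>\max_{2\le j\le k}Z_j]$, which tends to one. Since $T$ is fixed, $V\to1$.

Now fix any trajectory and two secrets. Their gradients coincide before the first digit at which they differ. At that digit, their squared distance is at most $2r^2$. Afterwards at most one of the two gradients is nonzero, so each step contributes at most $r^2$. Hence, for large $M$,

$$\Delta^2\le(T+1)r^2\le(1+\eta)^2\,2\log M.$$

To respect a given $\sigma$, replace each step by $n\ge r^2\sigma^2$ steps with gradients divided by $\sqrt n$, and decode from their sum. ∎

### Proof of Proposition 10

We may assume $0<\kappa_{\mathcal F}<1$. Put $a=\sqrt{(M-1)/(2M)}$ and $b=ad$. Jung's theorem [22] states that $M$ Euclidean points of diameter $r$ lie in a ball of radius $ar$. Introduce a dummy secret $0$ whose gradient $v_{t,0}$ is the center of the smallest ball containing $v_{t,1},\dots,v_{t,M}$. Write $P_s$ for the law of the trajectory under secret $s$.

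Let $z=\Phi^{-1}(1-\kappa_{\mathcal F})$ and $\lambda=e^{bz-b^2/2}$. For each $s\in[M]$, apply Lemmas 1 and 2 to the two secrets $\{s,0\}$ with equal weights. Use the submodular score $(x_s-\lambda x_0)_+$, with $\delta_t=a^2R_t^2/2$ and $\tau=b^2/2$. This gives

$$P_s\big[s\in\hat F,\ \|R\|\le d\big]-\lambda P_0[s\in\hat F]\le\int\big(\phi(y-b)-\lambda\phi(y)\big)_+dy=\Phi(b-z)-\lambda\kappa_{\mathcal F}.$$

Average over $s\sim\pi$, and use $\sum_s\pi_sP_0[s\in\hat F]=\mathbb E_{P_0}\pi(\hat F)\le\kappa_{\mathcal F}$. ∎

### Proof of Proposition 11

The analogue of (3) holds with the score $U(x)=\max_{F\in\mathcal F}\sum_{s\in F}x_s$, and the simplex achieves $U_{d^2/2}(\pi)$. Put $\operatorname{rk}(B)=U(\mathbf 1_B)$ for $B\subseteq[M]$. We use two standard facts [23]. A nonempty family closed under subsets is a matroid exactly when $\operatorname{rk}$ is submodular. In that case, the greedy algorithm gives

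$$U(x)=\int_0^\infty\operatorname{rk}\{s:x_s>u\}\,du.$$

For a matroid, this formula shows that $U$ is submodular. Lemmas 1 and 2 then prove that the simplex is the worst case.

Conversely, suppose that the simplex is the worst case for all $\pi$ and $d$. Fix $i\ne j$ and put $\tau=d^2/2$. For $0\le\theta\le\tau/2$, consider a single informative step with Gram matrix $\tau I+\theta(e_ie_j^\top+e_je_i^\top)$. Its diameter is at most $d$, and at $\theta=0$ it is the simplex.

By (5) with $\nu=\tau/2$, the derivative of its success probability at $\theta=0$ is $\pi_i\pi_j\,\partial_{ij}U_\tau(\pi)$. This must be nonpositive. By homogeneity, $\partial_{ij}U_\tau\le0$ throughout the positive orthant, so $U_\tau$ is submodular. Letting $\tau\to0$ and using continuity shows that $U$ is submodular on the closed orthant. Evaluating it at indicator vectors shows that $\operatorname{rk}$ is submodular. ∎
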